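\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\def\Rmax{\mathbb{R}_{\max}}
\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}

\title{Max-plus $2$-norm regression in low rank: \\ sharp hardness thresholds and algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hook proved that testing a point for local minimality in max-plus $2$-norm regression is NP-hard. We show that this remains true for one explicit sequence of matrices of classical rank two, which arise from fitting a bivariate max-plus polynomial to data on a square lattice. In rank one the test takes polynomial time. Under the Exponential Time Hypothesis its cost for $d$ unknowns is $2^{\Theta(\sqrt d)}$ in rank two and $2^{\Theta(d)}$ in higher rank, up to polynomial factors. We also prove that global minimization is NP-hard already for univariate max-plus polynomials, and we give a fully polynomial approximation scheme for that case.
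\end{abstract}

\section{Introduction}

The max-plus semiring is the set $\Rmax=\R\cup\{-\infty\}$ with the operations $a\oplus b=\max\{a,b\}$ and $a\otimes b=a+b$. A matrix $A\in\Rmax^{n\times d}$ acts on vectors by
$$
(A\otimes\bm{x})_i=\max_{1\le j\le d}(a_{ij}+x_j).
$$
Given a target $\bm{y}\in\R^n$, write $R(\bm{x})=\|A\otimes\bm{x}-\bm{y}\|^2/2$. Unmarked norms are Euclidean. A vector $\bm{z}\in\R^d$ is a \emph{descent direction} for $\bm{x}$ if $R(\bm{x}+\mu\bm{z})<R(\bm{x})$ for all sufficiently small $\mu>0$. We study two problems introduced by Hook \cite{hook17,hook19}. Finite input numbers are rational and written in binary.

\begin{problem}\label{global}
Given $A$ and $\bm{y}$, minimize $R$ over $\Rmax^d$.
\end{problem}

\begin{problem}\label{local}
Given $A$, $\bm{y}$ and $\bm{x}\in\Q^d$, decide whether $\bm{x}$ has a descent direction.
\end{problem}

Hook showed that Problem~\ref{local} is NP-hard. His reduction encodes an arbitrary set system in a matrix with entries $0$ and $-\infty$. It adds a row for each pair of columns and a row in which all columns tie for the maximum. This leaves open whether the difficulty persists for the much more restricted matrices that occur in applications, such as the following one from \cite[Section 5]{hook17}.

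\begin{example}
Fix slopes $\bm{s}_1,\dots,\bm{s}_d\in\Q^m$. Fitting the coefficients of the $m$-variate max-plus polynomial $\bm{t}\mapsto\max_j(\langle\bm{t},\bm{s}_j\rangle+x_j)$ to data $(\bm{t}_i,y_i)$ by least squares is Problem~\ref{global} with
\begin{equation}\label{design}
a_{ij}=\langle\bm{t}_i,\bm{s}_j\rangle.
\end{equation}
These are exactly the finite rational matrices of classical rank at most $m$. From now on, rank always means classical rank.
\end{example}

We determine the smallest rank at which each problem becomes hard. Our main result, Theorem~\ref{main}, is that Problem~\ref{local} is strongly NP-complete in rank two. The matrix and the point depend only on the size of the instance, so the whole instance is carried by $\bm{y}$. At most two columns tie in any row. Moreover, the point either has a descent direction or is the unique global minimum. Neither the rank nor the number of tied columns can be lowered, unless $\mathrm{P}=\mathrm{NP}$.

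For Problem~\ref{global} the threshold is lower. In Theorem~\ref{univariate} we show that fitting a univariate polynomial $\max_{0\le j\le D}(jt+x_j)$ to $2D+1$ points is NP-hard. Table~\ref{summary} collects the results. There FPTAS stands for fully polynomial time approximation scheme, and ETH is the Exponential Time Hypothesis. We use two consequences of ETH from \cite{ipz}: 3-SAT with $N$ variables and $M$ clauses cannot be solved in time $2^{o(N+M)}$, and the independent set problem on $N$ vertices cannot be solved in time $2^{o(N)}$.

\begin{table}[h]
\centering
\caption{Complexity by rank. Running times omit factors polynomial in the input size, and their lower bounds assume ETH. The absence of an FPTAS assumes $\mathrm{P}\ne\mathrm{NP}$.}\label{summary}
\medskip
\begin{tabular}{c|c|c}
rank at most & Problem~\ref{local} & Problem~\ref{global}\\ \hline
$1$ & polynomial time & NP-hard, has an FPTAS\\
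$2$ & NP-complete, $2^{\Theta(\sqrt d)}$ & strongly NP-hard, no FPTAS\\
$m\ge3$ & NP-complete, $2^{\Theta(d)}$ & strongly NP-hard, no FPTAS
\end{tabular}
\end{table}

The $\infty$-norm version of Problem~\ref{global} has a closed form solution \cite[Section 3.5]{butkovic}. Methods for fitting max-plus polynomials and rational functions with prescribed slopes are developed in \cite{maragos,tsilivis,dunbar}. When the slopes are unknown and the number of variables is unbounded, least squares fitting contains phase retrieval and is NP-hard \cite{ghosh}. Kordonis and Maragos \cite{kordonis} deduce from this the hardness of a more general tropical inversion problem. For general piecewise affine functions, hardness of stationarity testing is proved by Tian and So \cite{tian}, and by Ye \cite{ye} with the number of unknowns as a parameter. We know of no earlier hardness result for either of our problems in bounded rank.

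The paper proceeds as follows. Section~\ref{reg} relates descent directions to directed cuts. Section~\ref{hard} proves the main theorem, and Section~\ref{poly} treats univariate polynomials. An appendix gives the algorithms for Problem~\ref{local} in ranks one and two, and the lower bound in rank three.

\section{Max-plus regression}\label{reg}

All matrices below have finite entries. Following \cite{hook17}, the \emph{pattern} of $\bm{x}\in\R^d$ consists of the sets
$$
P_i=\{j~:~a_{ij}+x_j=(A\otimes\bm{x})_i\},\quad i=1,\dots,n.
$$
Put $\bm{r}=A\otimes\bm{x}-\bm{y}$ and define
$$
f(\bm{z})=\sum_{i=1}^n r_i\max_{j\in P_i}z_j.
$$
We write $\bm{1}$ for the vector of ones and $\bm{1}_J$ for the indicator vector of a set $J$. The reduction to indicator vectors in the next lemma is due to Hook. We include a short proof.

\begin{lemma}\label{first}
A vector $\bm{z}$ is a descent direction for $\bm{x}$ if and only if $f(\bm{z})<0$, and $\bm{x}$ is a local minimum if and only if it has no descent direction. If $f(\bm{1})\ne0$, then one of $\pm\bm{1}$ is a descent direction. If $f(\bm{1})=0$, then a descent direction exists if and only if $f(\bm{1}_J)<0$ for some $J$.
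\end{lemma}

\begin{proof}
For $\bm{z}$ near zero, the maximum in row $i$ of $A\otimes(\bm{x}+\bm{z})$ is attained in $P_i$ for every $i$. Whenever this happens, we have
\begin{equation}\label{expand}
R(\bm{x}+\bm{z})=R(\bm{x})+f(\bm{z})+\frac12\sum_{i=1}^n\Big(\max_{j\in P_i}z_j\Big)^2.
\end{equation}
Since $f$ is positively homogeneous and $f(-\bm{1})=-f(\bm{1})$, this proves all but the last assertion. If $f(\bm{1})=0$, then adding a multiple of $\bm{1}$ to $\bm{z}$ leaves $f(\bm{z})$ unchanged. We may therefore assume $\bm{z}\ge0$, in which case $f(\bm{z})=\int_0^\infty f(\bm{1}_{\{j:z_j>\theta\}})\,d\theta$.
\end{proof}

Thus Problem~\ref{local} is in NP and can be solved with $2^d$ evaluations of $f$. If every $P_i$ is a singleton, then $f$ is linear and the problem takes polynomial time.

Now let $G$ be a graph whose vertices are the columns of $A$. We say that $(A,\bm{x})$ \emph{realizes} $G$ if the rows of $A$ are indexed by the vertices and edges of $G$, with $P_v=\{v\}$ and $P_{uv}=\{u,v\}$. Given weights $w(u,v)$ and $w(v,u)$ on the two orientations of each edge, define the directed cut weight
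$$
w(J)=\sum_{u\in J,\ v\notin J,\ u\sim v}w(u,v),
$$
and define a vector $\bm{\rho}$, indexed by the rows, by
\begin{equation}\label{rho}
\rho_{uv}=w(u,v)+w(v,u),\qquad \rho_v=-\sum_{u\sim v}w(u,v).
\end{equation}

\begin{lemma}\label{cuts}
Suppose that $(A,\bm{x})$ realizes $G$ and that $\bm{y}=A\otimes\bm{x}-\epsilon\bm{\rho}$ with $\epsilon>0$. Then $f(\bm{1}_J)=\epsilon\,w(J)$ for all $J$. In particular, $\bm{x}$ has a descent direction if and only if some $w(J)$ is negative.
\end{lemma}

\begin{proof}
By \eqref{rho} we have $f(\bm{z})=\epsilon\sum w(u,v)(\max\{z_u,z_v\}-z_v)$, where the sum is over ordered pairs of adjacent vertices. This gives the formula for $f(\bm{1}_J)$ and shows that $f(\bm{1})=0$. Now apply Lemma~\ref{first}.
\end{proof}

\section{NP-hardness of finding descent directions in rank two}\label{hard}

For $D\ge1$, let $A_D$ have a column for each $\bm{s}\in\{0,\dots,D\}^2$ and a row for each $\bm{t}\in\{0,\dots,2D\}^2$ whose coordinates are not both odd. Define $A_D$ and the point $\bm{x}_D$ by
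$$
a_{\bm{t}\bm{s}}=\langle\bm{t},\bm{s}\rangle,\qquad (\bm{x}_D)_{\bm{s}}=-\|\bm{s}\|^2.
$$
The matrix $A_D$ has rank two and $d=(D+1)^2$ columns. Since
$$
\langle\bm{t},\bm{s}\rangle-\|\bm{s}\|^2=\|\bm{t}\|^2/4-\|\bm{s}-\bm{t}/2\|^2,
$$
the set $P_{\bm{t}}$ consists of the one or two lattice points nearest to $\bm{t}/2$. Hence $(A_D,\bm{x}_D)$ realizes the square grid graph on $\{0,\dots,D\}^2$.

It remains to show that negative directed cuts are hard to detect in a grid. Minimizing a quadratic function of binary variables on a planar graph is known to be NP-hard \cite{barahona}. Here we need more, because the threshold must equal the value of both constant assignments. We pass to cycles in the planar dual and combine two known sources of hardness. These are negative cycles in mixed graphs, due to Arkin and Papadimitriou \cite{arkin}, and noncrossing cycles in graph drawings, due to Kratochv\'il, Lubiw and Ne\v{s}et\v{r}il \cite{kln}. We give a direct construction, which has bounded weights and linear side length.

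\subsection{From formulas to tours}

Call a clause \emph{positive} if none of its variables is negated, and \emph{negative} if all of them are. A mixed clause can be split into a positive and a negative clause using one fresh variable. So 3-SAT reduces, with a linear increase in size, to satisfiability of formulas with only these two kinds of clause. Let $\Phi$ be such a formula, with $N$ variables and $M$ clauses. By repeating a clause we may assume that $M$ is even. We write $+1$ for true and $-1$ for false.

We draw a directed network in the lattice $\Lambda=\{(a,b)\in\Z^2:a+b\text{ even}\}$, whose edges are the steps $(\pm1,\pm1)$. Let $\varphi$ be the function of period $24$ with $\varphi(a)=a$ on $[-6,6]$ and $\varphi(a)=12-a$ on $[6,18]$. For a clause $j\in\{1,\dots,M\}$, a \emph{level} $q\in\{0,1\}$ and a \emph{sign} $\beta\in\{\pm1\}$, the \emph{wire} $(j,q,\beta)$ is the lattice path through the points
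$$
\big(a,\ 8j+2q+\beta\varphi(a)\big),\quad a=0,\dots,24N.
$$
The four wires of clause $j$ form \emph{track} $j$. Odd tracks are directed from left to right, and even tracks from right to left.

Distinct wires of equal sign are disjoint, so no point lies on three wires. Wires of opposite sign have opposite slopes and therefore share no edge. They can meet only where
$$
2|\varphi(a)|=|8(j-j')+2(q-q')|.
$$
The right side is never $12$, so wires do not meet at their turning points. We distinguish three kinds of meeting point.
\begin{itemize}
\item The points $(24k,8j+2q)$, for $k=0,\dots,N$, are \emph{ports}. Here $(j,q,+1)$ meets $(j,q,-1)$.
\item If variable $k$ occurs in clause $j$, then $(24k-23,8j+1)$ is a \emph{switch}. Here $(j,0,+1)$ meets $(j,1,-1)$.
\item All other meeting points are \emph{crossings}. Both wires pass straight through a crossing.
\end{itemize}

Put $q_j=1$ if clause $j$ is positive and $q_j=0$ if it is negative. The \emph{terminals} of track $j$ are its leftmost port of level $q_j$ and its rightmost port of level $1-q_j$. For $j<M$, add a directed \emph{connector} from track $j$ to track $j+1$. It joins the right terminals if $j$ is odd and the left terminals if $j$ is even. Add a final connector from the left terminal of track $M$ to that of track $1$. Each connector consists of two straight diagonal segments outside the strip $0<a<24N$. The connectors are disjoint: the short ones on each side occupy disjoint ranges of heights, and the final one passes around those on the left.

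A \emph{tour} is a directed cycle in this network that visits no point twice and stays on its wire at every crossing.

\begin{lemma}\label{tour}
A tour exists if and only if $\Phi$ is satisfiable. Every tour uses every connector.
\end{lemma}

\begin{proof}
A tour can change wire only at a port or a switch, and then it remains in the same track. The coordinate $a$ is strictly monotone along a track. Hence a tour must use every connector and run through every track from one terminal to the other. We read each of these passages from left to right.

On the interval $24k-23\le a\le24k$, the passage through track $j$ follows a single wire. Let $\beta_{jk}$ be its sign. If $\beta_{j+1,k}=-\beta_{jk}$, then on this interval the heights of the passages through tracks $j+1$ and $j$ differ by
$$
\delta+2\beta_{j+1,k}\varphi(a),\quad\text{for some constant }\delta\in\{6,8,10\}.
$$
At the integers of this interval, $\varphi$ takes every integer value in $[-6,6]$. So the two passages share a point, which is forbidden. Thus $\beta_{jk}=\beta_k$ is independent of $j$.

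If clause $j$ is positive, its passage must change from level $1$ to level $0$. This can happen only at the switch of a variable $k$ in the clause, by moving to the wire $(j,0,+1)$. Hence $\beta_k=+1$. If the clause is negative, the passage must similarly move to $(j,1,-1)$ at a switch, and then $\beta_k=-1$. So $(\beta_k)$ satisfies $\Phi$.

Conversely, let $(\beta_k)$ satisfy $\Phi$, and choose a variable $k(j)$ that satisfies clause $j$. Start at the left terminal of track $j$. On a period $[24k-24,24k]$ with $k\ne k(j)$, follow the wire with the current level and sign $\beta_k$. For $k=k(j)$, take the first step on the wire $(j,q_j,-\beta_k)$ and change at the switch to $(j,1-q_j,\beta_k)$. This passage ends at the right terminal. At each integer $a$ in period $k$, its height is $8j+2q+\beta_k\varphi(a)$ for some $q\in\{0,1\}$. The passages through different tracks are therefore disjoint, and together with the connectors they form a tour.
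\end{proof}

\subsection{From tours to cuts}

\begin{lemma}\label{grid}
From $\Phi$ we can compute in polynomial time an integer $D=O(N+M)$ and weights $w(\bm{s},\bm{s}')\in\{-2,\dots,4\}$ on the oriented edges of the grid $\{0,\dots,D\}^2$ with the following property. If $\Phi$ is satisfiable, then $w(J)=-1$ for some $J$. Otherwise $w(J)\ge0$ for all $J$.
\end{lemma}

\begin{proof}
Apply the map $(a,b)\mapsto(2a+2b,2a-2b)$. Each edge of the network becomes a horizontal or vertical path of four unit arcs in $\Z^2$. At each crossing, choose local coordinates so that the crossing is the origin and the two wires run along the axes in the positive directions. Replace the arc $(0,-1)\to(0,0)$ by the detour
$$
(0,-1)\to(1,-1)\to(1,0)\to(0,0).
$$
These changes are disjoint for different crossings, and the point $(1,-1)$ was not on the network. Call $u=(0,0)$ and $v=(1,0)$ \emph{special}, and call the edge $uv$ \emph{shared}. The network arcs incident with $u$ or $v$ are now exactly those of the two paths
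\begin{equation}\label{passages}
(-1,0)\to u\to v\to(2,0),\qquad (1,-1)\to v\to u\to(0,1).
\end{equation}
Fix one arc $e^\ast$ on a connector. Give each unit arc $e$ of $\Z^2$ the weight
$$
\omega(e)=2[e\text{ is not in the network}]+2[\text{the head of }e\text{ is special}]-4[e\text{ is on a shared edge}]-[e=e^\ast],
$$
where a bracket is $1$ if its condition holds and $0$ otherwise. These weights lie in $\{-2,\dots,4\}$.

Choose a square of $(D+1)^2$ unit cells, with $D=O(N+M)$, that contains the network in its interior. Let $G$ be the grid graph on these cells. Its planar dual $G^\ast$ consists of the lattice edges that separate two cells, with the boundary of the square contracted to one vertex. For adjacent cells $\bm{s},\bm{s}'$, let $w(\bm{s},\bm{s}')$ be the weight of the arc between them that has $\bm{s}$ on its left.

Let $C$ be a directed cycle in $G^\ast$, with no repeated vertex and no edge used twice. Then $\omega(C)+[e^\ast\in C]$ is a sum of the following terms. Each arc of $C$ outside the network contributes $2$, and each crossing contributes
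$$
2\,|\{u,v\}\cap C|-4[C\text{ uses }uv].
$$
All these terms are nonnegative even integers. Hence $\omega(C)<0$ if and only if $e^\ast\in C$ and every term vanishes, and in that case $\omega(C)=-1$. The terms vanish exactly when $C$ lies in the network and, at every crossing, either avoids $u$ and $v$ or follows one of the paths \eqref{passages}. Since every tour uses $e^\ast$, the negative cycles are exactly the images of tours.

If $\Phi$ is satisfiable, Lemma~\ref{tour} gives a negative cycle, which is a simple closed curve inside the square. The set $J$ of all cells on its left side has $w(J)=-1$. Conversely, take any $J$ and consider the arcs with a cell of $J$ on their left and a cell outside $J$ on their right. They use no edge twice, and they have equal indegree and outdegree at each vertex of $G^\ast$. So they decompose into directed cycles of total weight $w(J)$. If $w(J)<0$, one of these cycles is negative, and $\Phi$ is satisfiable by Lemma~\ref{tour}.
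\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{main}
Problem~\ref{local} is strongly NP-complete for the rank two matrices $A=A_D$ and the points $\bm{x}=\bm{x}_D$. More precisely, let $n$ be the number of rows of $A_D$, and consider targets
$$
\bm{y}=A_D\otimes\bm{x}_D-\frac{\bm{\rho}}{65n},\qquad\bm{\rho}\in\{-16,\dots,16\}^n.
$$
It is NP-hard to distinguish the following two cases.
\begin{enumerate}
\item[(a)] The point $\bm{x}_D$ is the unique global minimum of $R$ on $\Rmax^d$.
\item[(b)] The point $\bm{x}_D$ has a descent direction, and $\min R\le\big(1-\frac1{256n^2}\big)R(\bm{x}_D)$.
\end{enumerate}
Under ETH they cannot be distinguished in time $2^{o(\sqrt d)}$.
\end{theorem}

\begin{proof}
Given $\Phi$, take $D$ and $w$ from Lemma~\ref{grid}, and define $\bm{\rho}$ by \eqref{rho}. Its entries are integers of absolute value at most $16$. Put $\epsilon=1/(65n)$. Since $A$ and $\bm{x}$ are integral, we have
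\begin{equation}\label{gap}
a_{\bm{t}\bm{s}}+x_{\bm{s}}\le(A\otimes\bm{x})_{\bm{t}}-1,\quad\text{for }\bm{s}\notin P_{\bm{t}}.
\end{equation}

Suppose that $\Phi$ is unsatisfiable. Then $f\ge0$, by Lemmas~\ref{first}, \ref{cuts} and~\ref{grid}. Let $\bm{x}'\in\Rmax^d$ satisfy $R(\bm{x}')\le R(\bm{x})$, and put $\bm{z}=\bm{x}'-\bm{x}$ and $\bm{\Delta}=A\otimes\bm{x}'-A\otimes\bm{x}$. The triangle inequality gives
$$
\|\bm{\Delta}\|\le2\epsilon\|\bm{\rho}\|\le\frac{32\sqrt n}{65n}<\frac12.
$$
Row $2\bm{s}$ shows that $z_{\bm{s}}\le\Delta_{2\bm{s}}<1/2$. For $\bm{s}\notin P_{\bm{t}}$, it follows from \eqref{gap} that
$$
a_{\bm{t}\bm{s}}+x'_{\bm{s}}<(A\otimes\bm{x})_{\bm{t}}-1/2<(A\otimes\bm{x}')_{\bm{t}}.
$$
Therefore $\Delta_{\bm{t}}=\max_{\bm{s}\in P_{\bm{t}}}z_{\bm{s}}$ for every $\bm{t}$. In particular $z_{\bm{s}}=\Delta_{2\bm{s}}$ is finite, and \eqref{expand} applies. It gives $R(\bm{x}')\ge R(\bm{x})+\|\bm{\Delta}\|^2/2$. Hence $\bm{\Delta}=0$ and $\bm{z}=0$, which proves (a).

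Suppose that $\Phi$ is satisfiable. Then $f(\bm{1}_J)=-\epsilon$ for some $J$, so $\bm{1}_J$ is a descent direction. By \eqref{gap}, equation \eqref{expand} applies to $\mu\bm{1}_J$ for $0\le\mu\le1$. With $\mu=\epsilon/n$ we obtain
$$
R(\bm{x}+\mu\bm{1}_J)\le R(\bm{x})-\epsilon\mu+\frac{n\mu^2}2=R(\bm{x})-\frac{\epsilon^2}{2n}.
$$
Since $R(\bm{x})\le128n\epsilon^2$, this proves (b).

Multiplying $A$, $\bm{x}$ and $\bm{y}$ by $65n$ makes all their entries integers bounded by a polynomial in $D$, so the hardness is strong. Membership in NP follows from Lemma~\ref{first}. The ETH bound follows from $\sqrt d=D+1=O(N+M)$.
\end{proof}

Approximating $\min R$ within a factor $1+1/(256n^2)$ would distinguish (a) from (b). Hence Problem~\ref{global} is strongly NP-hard in rank two, and it has no FPTAS there unless $\mathrm{P}=\mathrm{NP}$.

\section{Univariate polynomial regression}\label{poly}

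In one variable local minima can be recognized in polynomial time, by Theorem~\ref{upper}. We now show that global minima cannot, unless $\mathrm{P}=\mathrm{NP}$.

\subsection{NP-hardness}

\begin{example}\label{block}
At $t=0,1,2,4,6,7,8$, the polynomials $\max\{t,3t-12\}$ and $\max\{0,2t-4\}$ take the values
$$
(0,1,2,4,6,9,12),\qquad(0,0,0,4,8,10,12).
$$
Their difference $(0,1,2,0,-2,-1,0)$ has zero sum and vanishes at both ends.
\end{example}

We will join many copies of this example, each offering a choice between two fits. A small change in the sample points then couples the choices through the square of a signed sum.

We reduce from the following problem. Given positive integers $c_1,\dots,c_K$ and signs $\bm{\sigma}^0\in\{\pm1\}^K$ with $\sum_k\sigma^0_kc_k=2$, decide whether $\sum_k\sigma_kc_k=0$ for some $\bm{\sigma}\in\{\pm1\}^K$. This is NP-hard. Indeed, take an instance of the partition problem \cite{gj} with total $T$, double its numbers, and append two copies of $T+1$. Let $\bm{\sigma}^0$ be positive only on the two new numbers. A zero sum must give these two numbers opposite signs, so one exists exactly when the original instance has a partition. Note that all the signed sums are even.

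Put $D=3K$, $n=2D+1$, $c_{\max}=\max_kc_k$ and $W=700K^3c_{\max}$. For $k=1,\dots,K$, define the \emph{widths}
\begin{equation}\label{widths}
(g_{3k-2},g_{3k-1},g_{3k})=(W+\xi_k,\ 2W,\ W+c_k-\xi_k),\qquad\xi_k=\frac{6k-3K-1}4\,c_k.
\end{equation}
Both $|\xi_k|$ and $|c_k-\xi_k|$ are at most $Kc_{\max}$, so every width is at least $W/2$.

In this subsection, vectors in $\R^n$ are indexed by $0,\dots,2D$. The indices $2b-2,2b-1,2b$ form \emph{bar} $b$, and bars $3k-2,3k-1,3k$ form \emph{block} $k$. Define the sample points by $t_0=0$ and $t_i-t_{i-1}=g_b$ for $i\in\{2b-1,2b\}$. We say that $\bm{z}\in\R^n$ \emph{has slopes} $\bm{e}\in\R^D$ if
$$
z_i-z_{i-1}=e_bg_b,\quad\text{for }b=1,\dots,D\text{ and }i\in\{2b-1,2b\}.
$$
Let $\bm{u}(\bm{e})$ be the unique vector with slopes $\bm{e}$ and zero sum. It is linear in $\bm{e}$, and it has the least norm among vectors with those slopes. Put $Q(\bm{e})=\|\bm{u}(\bm{e})\|^2$. For $\bm{\sigma}\in\{\pm1\}^K$, let $\bm{e}(\bm{\sigma})$ have the entries $(\sigma_k,-\sigma_k,\sigma_k)$ on block $k$.

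\begin{lemma}\label{lattice}
There is a number $C$, independent of $\bm{\sigma}$, such that
\begin{equation}\label{square}
Q\big(\bm{e}(\bm{\sigma})\big)=C+n\Big(\sum_{k=1}^K\sigma_kc_k\Big)^2.
\end{equation}
If the entries of $\bm{e}$ are odd integers and $\bm{e}$ is not one of the vectors $\bm{e}(\bm{\sigma})$, then $Q(\bm{e})>Q(\bm{e}(\bm{\sigma}))$ for every $\bm{\sigma}$.
\end{lemma}

\begin{proof}
Let $\bm{v}_k$ have initial entry $-c_k$, slopes $(1,-1,1)$ on block $k$, and slope zero elsewhere. It equals $-c_k$ at indices $i\le6k-6$ and $c_k$ at indices $i\ge6k$. Its other five entries are
$$
-c_k+W+\xi_k,\quad-c_k+2W+2\xi_k,\quad-c_k+2\xi_k,\quad-c_k-2W+2\xi_k,\quad-W+\xi_k.
$$
The sum of all its entries is $(6K-12k+2)c_k+8\xi_k=0$. Hence $\bm{u}(\bm{e}(\bm{\sigma}))=\sum_k\sigma_k\bm{v}_k$. For $k<l$, the vectors $\bm{v}_k-c_k\bm{1}$ and $\bm{v}_l+c_l\bm{1}$ have disjoint supports. Expanding their inner product gives $\langle\bm{v}_k,\bm{v}_l\rangle=nc_kc_l$, and \eqref{square} follows.

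For the second assertion, define $\bar{\bm{u}}$ and $\bar Q$ in the same way as $\bm{u}$ and $Q$, but with the widths $(W,2W,W)$ in every block. On block $k$, the vector $\bar{\bm{u}}(\bm{e}(\bm{\sigma}))$ equals $\sigma_kW(0,1,2,0,-2,-1,0)$. Thus $\bar Q(\bm{e}(\bm{\sigma}))=10KW^2$.

Suppose that $\bm{e}$ has odd entries $(\alpha,\beta,\gamma)$ on a block. For some real $\lambda$, the seven entries of $\bar{\bm{u}}(\bm{e})/W$ on this block are
$$
\lambda+(-2\beta-2\alpha,\ -2\beta-\alpha,\ -2\beta,\ 0,\ 2\beta,\ 2\beta+\gamma,\ 2\beta+2\gamma).
$$
Add their squares, giving weight $1/2$ to the two ends, which may be shared with neighboring blocks. In terms of the integers $p=(\alpha+\gamma)/2$ and $h=(\gamma-\alpha)/2$, the result is
$$
6\Big(\lambda+\frac{2h}3\Big)^2+\frac{10}3h^2+6\Big(p+\frac{4\beta}3\Big)^2+\frac{28}3\beta^2.
$$
If $|\beta|\ge3$, this is at least $84$. If $|\beta|=1$, then $|p+4\beta/3|$ equals $1/3$ for $p=-\beta$ and is at least $2/3$ otherwise. So the result is always at least $10$, and it is at least $12$ unless $(\alpha,\beta,\gamma)=\pm(1,-1,1)$. Summing over the blocks gives $\bar Q(\bm{e})\ge(10K+2)W^2$ for the vectors $\bm{e}$ in the statement.

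It remains to compare $Q$ with $\bar Q$. Put $\eta=2Kc_{\max}/W$. Corresponding widths differ by at most $\eta$ times the smaller one. For any common slope vector, $\bm{u}-\bar{\bm{u}}$ has zero sum, so each of its entries is bounded in absolute value by the sum of its absolute increments. Therefore
$$
\|\bm{u}-\bar{\bm{u}}\|\le\sqrt n\,\eta\sum_{i=1}^{2D}|u_i-u_{i-1}|\le2\eta n\|\bm{u}\|.
$$
The same bound holds with $\|\bar{\bm{u}}\|$ on the right. Since $n\le7K$, we have $2\eta n\le1/(25K)$. Hence $Q$ and $\bar Q$ agree within a factor $\theta^2$, where $\theta=1+1/(25K)$. As $\theta^4<1+1/(5K)$, we conclude that
\[
Q(\bm{e})\ge\theta^{-2}(10K+2)W^2>\theta^2\,10KW^2\ge Q\big(\bm{e}(\bm{\sigma})\big).\qedhere
\]
\end{proof}

\begin{theorem}\label{univariate}
Problem~\ref{global} is NP-hard for the rank one matrices $a_{ij}=jt_i$, where $j=0,\dots,D$ and $t_0<\dots<t_{2D}$. Indeed, given a local minimum of such a problem, it is NP-hard to decide whether some point has a smaller residual.
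\end{theorem}

\begin{proof}
Use the sample points defined above. Let $\bm{y}^0$ have initial entry zero and slope $b-1/2$ on bar $b$. The vector
$$
\bm{z}(\bm{\sigma})=\bm{y}^0+\tfrac12\bm{u}\big(\bm{e}(\bm{\sigma})\big)
$$
has slope $b-1$ or $b$ on bar $b$. These slopes are nondecreasing and lie in $\{0,\dots,D\}$, so the line through each bar lies on or below all the points $(t_i,z(\bm{\sigma})_i)$. Hence $\bm{z}(\bm{\sigma})=A\otimes\bm{x}(\bm{\sigma})$, where $x(\bm{\sigma})_j=\min_i(z(\bm{\sigma})_i-jt_i)$.

We choose the target so that bending within a bar is penalized. Define the linear function $\kappa$ and its coefficient vector $\bm{w}$ by
$$
\kappa(\bm{z})=\sum_{b=1}^D(z_{2b-2}-2z_{2b-1}+z_{2b})=\langle\bm{w},\bm{z}\rangle.
$$
Put $U=Q(\bm{e}(\bm{\sigma}^0))/4$, $F=n+U$ and $\bm{y}=\bm{y}^0-F\bm{w}$. All these data, and $\bm{x}(\bm{\sigma}^0)$, can be computed in polynomial time. Since $\kappa(\bm{y}^0)=0$, we have
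$$
\|\bm{z}-\bm{y}\|^2=E(\bm{z})+F^2\|\bm{w}\|^2,\quad\text{where }E(\bm{z})=\|\bm{z}-\bm{y}^0\|^2+2F\kappa(\bm{z}).
$$
So the regression problem is to minimize $E(A\otimes\bm{x})$. Note that $E(\bm{z}(\bm{\sigma}))=Q(\bm{e}(\bm{\sigma}))/4$, which equals $U$ for $\bm{\sigma}=\bm{\sigma}^0$.

Let $\bm{z}=A\otimes\bm{x}$ be finite with $E(\bm{z})\le U$. For each $b$, let $s_b\in\{0,\dots,D\}$ be a column attaining the maximum in row $2b-1$. Then
\begin{equation}\label{sandwich}
z_{2b-1}-z_{2b-2}\le s_bg_b\le z_{2b}-z_{2b-1}.
\end{equation}
The two slacks in \eqref{sandwich} add up to the $b$th term of $\kappa=\kappa(\bm{z})$. Thus $\kappa\ge0$, and $E(\bm{z})\le U$ gives $\|\bm{z}-\bm{y}^0\|^2\le U$ and $\kappa\le1$. Let $\bm{z}'$ have initial entry $z_0$ and slopes $(s_b)$. Adding the slacks shows that $\|\bm{z}'-\bm{z}\|_\infty\le\kappa$. Since $\kappa(\bm{z}')=0$, we obtain
$$
E(\bm{z}')\le\|\bm{z}-\bm{y}^0\|^2+2\sqrt{nU}\,\kappa+n\kappa^2\le\|\bm{z}-\bm{y}^0\|^2+(2n+U)\kappa\le E(\bm{z}).
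$$
The vector $2(\bm{z}'-\bm{y}^0)$ has the odd slopes $e_b=2s_b-2b+1$. Therefore
\begin{equation}\label{round}
E(\bm{z})\ge E(\bm{z}')\ge Q(\bm{e})/4.
\end{equation}
By \eqref{round} and Lemma~\ref{lattice}, the global minimum is attained at $\bm{x}(\bm{\sigma})$ for any $\bm{\sigma}$ minimizing $|\sum_k\sigma_kc_k|$. The signed sums are even, and that of $\bm{\sigma}^0$ is $2$. So a point better than $\bm{x}(\bm{\sigma}^0)$ exists if and only if some signed sum is zero.

Finally, we check that $\bm{x}(\bm{\sigma}^0)$ is a local minimum. If $\bm{x}$ is sufficiently close to it, then \eqref{sandwich} forces each integer $s_b$ to equal the slope of $\bm{z}(\bm{\sigma}^0)$ on bar $b$. So $\bm{e}=\bm{e}(\bm{\sigma}^0)$, and \eqref{round} rules out $E(A\otimes\bm{x})<U$.
\end{proof}

\subsection{An approximation scheme}

Let $a_{ij}=t_is_j$ be any matrix of rank at most one, with rows ordered so that $t_1\le\dots\le t_n$. Call a sequence $\ell_1,\dots,\ell_n$ of affine functions \emph{compatible} if their slopes are nondecreasing and
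$$
\ell_i(t_i)\ge\ell_{i+1}(t_i),\qquad\ell_i(t_{i+1})\le\ell_{i+1}(t_{i+1}),\quad\text{for }i=1,\dots,n-1.
$$
Algorithm~\ref{scheme} uses the classical greatest subsolution $\hat{\bm{x}}$ of $A\otimes\bm{x}\le\bm{y}$ \cite[Chapter 3]{butkovic} to discretize the coefficients.

\begin{algorithm}
\caption{\label{scheme}{\bf (Rank one regression)} For $0<\epsilon\le1$, computes a solution to Problem~\ref{global} whose residual norm is within a factor $1+\epsilon$ of the optimum.}
\begin{algorithmic}[1]
\State set $\hat x_j=\min_i(y_i-a_{ij})$ and $\alpha=\|A\otimes\hat{\bm{x}}-\bm{y}\|_\infty$; if $\alpha=0$, return $\hat{\bm{x}}$
\State set $\nu=\lceil\sqrt n\rceil$ and $h=\epsilon\alpha/(2\nu)$
\State form the set $\mathcal{L}$ of lines $t\mapsto s_jt+\hat x_j+kh$, for $j=1,\dots,d$ and $k=0,\dots,\lfloor2\nu^2/\epsilon\rfloor$
\State find a compatible sequence in $\mathcal{L}$ minimizing $\sum_i(\ell_i(t_i)-y_i)^2$
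\State return $\bm{x}$, where $x_j$ is the largest intercept of a chosen line of slope $s_j$, or $-\infty$ if there is none
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{fptas}
Algorithm~\ref{scheme} is an FPTAS for Problem~\ref{global} in rank one. It uses $O(n^3d^2/\epsilon^2)$ arithmetic operations on numbers of polynomial length.
\end{theorem}

\begin{proof}
Let $\delta^\ast=\inf_{\bm{x}}\|A\otimes\bm{x}-\bm{y}\|$. If $\|A\otimes\bm{x}-\bm{y}\|\le\delta$, then $\bm{x}\le\hat{\bm{x}}+\delta\bm{1}$, and so $\bm{y}-2\delta\bm{1}\le A\otimes\hat{\bm{x}}\le\bm{y}$. Hence $\alpha/2\le\delta^\ast\le\nu\alpha$. Replacing $\bm{x}$ by $\bm{x}\oplus\hat{\bm{x}}$ increases no absolute residual, because $A\otimes\hat{\bm{x}}\le\bm{y}$. So the optimum is attained in $\hat{\bm{x}}+[0,\nu\alpha]^d$.

Round this optimum down to $\hat{\bm{x}}+h\Z^d$. Each fitted value changes by at most $h$, so the residual norm grows by at most $\nu h\le\epsilon\delta^\ast$. The lines of the rounded solution lie in $\mathcal{L}$. Choosing a maximal one at each $t_i$, with the same choice for equal $t_i$, gives a compatible sequence. Thus the minimum in line 4 is at most $((1+\epsilon)\delta^\ast)^2$.

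Conversely, in a compatible sequence the function $\ell_{k+1}-\ell_k$ is nondecreasing, nonpositive at $t_k$ and nonnegative at $t_{k+1}$. It is therefore nonnegative at $t_i$ for $k<i$ and nonpositive at $t_i$ for $k\ge i$. It follows that $\max_k\ell_k(t_i)=\ell_i(t_i)$, so the returned vector satisfies $(A\otimes\bm{x})_i=\ell_i(t_i)$.

Compatibility involves only consecutive lines. Line 4 is therefore a shortest path problem in a graph with $n$ layers of $|\mathcal{L}|=O(nd/\epsilon)$ vertices, which gives the stated cost.
\end{proof}

\section*{Discussion}

The hardness of max-plus $2$-norm regression needs neither infinite entries nor a matrix that encodes a set system. Descent directions are hard to detect for bivariate polynomials on a fixed lattice of sample points, and global minima are hard to find for univariate polynomials. In particular, unless $\mathrm{P}=\mathrm{NP}$, no method for bivariate polynomial regression can have an exact polynomial time test for local minimality that works at every point.

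These are worst case results. The lattice in Theorem~\ref{main} produces many simultaneous ties, and the reduction in Theorem~\ref{univariate} uses exponentially large numbers. Neither theorem addresses randomly placed sample points.

The approximability of the bivariate problem remains open. Theorem~\ref{main} excludes an FPTAS, but we do not know whether a constant approximation factor can be achieved in polynomial time.

\section{Appendix}

\subsection{Finding descent directions in ranks one and two}

\begin{theorem}\label{upper}
Problem~\ref{local} can be solved in polynomial time when $A$ has rank at most one. When $A$ has rank two, it can be solved in time $2^{O(\sqrt d)}$ times a polynomial in the input size.
\end{theorem}

\begin{proof}
By Lemma~\ref{first}, it suffices to compute $f(\bm{1})$ and $\min_Jf(\bm{1}_J)$. Use Gaussian elimination to write $A$ in the form \eqref{design}, with $m=1$ or $m=2$ respectively. Form the convex hull of the points $\bm{p}_j=(\bm{s}_j,x_j)\in\R^{m+1}$. An \emph{upper face} is the set of points of the hull maximizing $\langle(\bm{t},1),\cdot\rangle$ for some $\bm{t}\in\R^m$. Row $i$ determines an upper face $F_i$, and $P_i=\{j:\bm{p}_j\in F_i\}$.

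The upper faces project to a polyhedral subdivision of the convex hull of the $\bm{s}_j$, with at most $d$ vertices \cite[Lecture 5]{ziegler}. Let $H$ be the graph on the upper faces that joins each face to its nonempty facets. It can be computed in polynomial time. For $m=1$ it is a path. For $m=2$ it is a subgraph of the graph of the barycentric subdivision, so it is planar and has $O(d)$ vertices.

For a set $J$ of columns, let $\mathcal{U}(J)$ be the set of upper faces that contain some $\bm{p}_j$ with $j\in J$. Then
$$
f(\bm{1}_J)=\sum_{i:\,F_i\in\mathcal{U}(J)}r_i.
$$
Call a face \emph{marked} if some $\bm{p}_j$ lies in its relative interior. Every face of dimension zero is marked. We claim that a set $\mathcal{U}$ of upper faces has the form $\mathcal{U}(J)$ if and only if
\begin{enumerate}
\item[(i)] every upper face with a facet in $\mathcal{U}$ belongs to $\mathcal{U}$, and
\item[(ii)] every unmarked face in $\mathcal{U}$ has a facet in $\mathcal{U}$.
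\end{enumerate}
Condition (i) is clearly necessary. So is (ii), since a point on the relative boundary of a polytope lies in a facet. Conversely, suppose that both hold, and let $J$ consist of those $j$ for which $\bm{p}_j$ is in the relative interior of a member of $\mathcal{U}$. Any face containing such a point contains that member, so (i) gives $\mathcal{U}(J)\subseteq\mathcal{U}$. Condition (ii) and induction on dimension give the reverse inclusion.

We must therefore minimize a sum of vertex weights over the subsets of $H$ that satisfy (i) and (ii). Condition (i) is checked on single edges, and (ii) is a domination condition. On a tree decomposition of width $k$, the dynamic program for dominating set \cite[Section 7.3]{cygan} applies with three states for each face in a bag: outside $\mathcal{U}$, in $\mathcal{U}$ with a facet in $\mathcal{U}$ already seen, and in $\mathcal{U}$ with no such facet yet seen. We test (i) when an edge is introduced and (ii) when a face is forgotten. This takes $2^{O(k)}$ times a polynomial.

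A path has a tree decomposition of width one. For $m=2$, recursive use of the planar separator theorem \cite{lt} produces one of width $O(\sqrt d)$ in polynomial time.
\end{proof}

\subsection{A lower bound in rank three}

\begin{theorem}\label{three}
Under ETH, Problem~\ref{local} for matrices of rank at most three cannot be solved in time $2^{o(d)}$ times a polynomial in the input size, even if $|P_i|\le2$ for all $i$.
\end{theorem}

\begin{proof}
We realize the complete graph using the classical construction of neighborly polytopes from the moment curve \cite[Lecture 0]{ziegler}. For $j=1,\dots,d$ and $1\le u\le v\le d$, put
$$
\bm{s}_j=(j,j^2,j^3),\quad x_j=-j^4,\quad\bm{t}_{uv}=\big(2uv(u+v),\ -(u^2+4uv+v^2),\ 2(u+v)\big).
$$
Then $\langle\bm{t}_{uv},\bm{s}_j\rangle+x_j=u^2v^2-(j-u)^2(j-v)^2$, which is maximal exactly for $j\in\{u,v\}$. By Lemma~\ref{cuts}, it suffices to prove the lower bound for detecting a negative directed cut on $d$ vertices.

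Take a graph $(V,E)$ with $V=\{1,\dots,N\}$, and an integer $k$ with $1\le k\le N$. Add two vertices $\sigma$ and $\tau$, so that $d=N+2$. Write $\chi_{uv}$ for the indicator of the condition $u\in J$, $v\notin J$. With $L=N+|E|$, choose the weights so that
$$
w(J)=(k-1)\chi_{\sigma\tau}-\sum_{v\in V}\chi_{v\tau}+\sum_{uv\in E,\ u<v}(\chi_{u\tau}-\chi_{uv})+L\Big(\chi_{\tau\sigma}+\sum_{v\in V}(\chi_{v\sigma}+\chi_{\tau v})\Big).
$$
The empty set and the full set have weight zero. For any other $J$ with $\sigma\notin J$ or $\tau\in J$, the last term is at least $L$, so $w(J)\ge0$. The remaining sets are $J=I\cup\{\sigma\}$ with $I\subseteq V$. For these,
$$
w(J)=k-1-|I|+e(I),
$$
where $e(I)$ is the number of edges within $I$. An independent set $I$ of size $k$ makes this negative. Conversely, if it is negative, then deleting one end of each edge within $I$ leaves an independent set of size at least $k$. An algorithm with the stated running time would therefore solve the independent set problem in time $2^{o(N)}$.
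\end{proof}

\end{document}
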